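# A Sharp Bandwidth Threshold for MMD Worst-case Sensitivity with the Squared Exponential Kernel on Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast *distributionally robust Bayesian optimization* with the *maximum mean discrepancy* (MMD) relies on a worst-case sensitivity that involves the inverse of a Gram matrix. Tay et al. (2022) replace this matrix by the identity and leave open how well banded or block-diagonal matrices would do. We answer this question for the squared exponential kernel, without jitter, on regular grids. With $N$ points per axis and a lengthscale of $\sqrt\tau$ grid steps, the critical bandwidth is $b^*=2\tau\ln(2-e^{-N/(2\tau)})$. As $\min\{\tau,N^2/\tau\}\to\infty$, a slightly wider band can preserve every sensitivity up to a factor $1+o(1)$, while a slightly narrower band incurs unbounded distortion however its entries are chosen. For arbitrary sparsity patterns in fixed dimension, we determine the required number of nonzeros up to a constant factor. When a fixed domain is refined at a fixed lengthscale, bounded distortion allows only a vanishing fraction of the entries to be zero.

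## 1. Introduction

*Bayesian optimization* (BO) searches for a good action using few evaluations of an unknown objective. The objective often depends also on a random context whose distribution is known only approximately. *Distributionally robust BO* (DRBO) then scores an action by its lowest expected value over a ball of distributions (Kirschner et al., 2020). On a finite context set $\mathcal C$, each score is the value of a convex program in $|\mathcal C|$ variables.

Tay et al. (2022) avoid this program with MINIMAXAPPROX, a formula built on the *worst-case sensitivity*, i.e., the slope of the score at radius zero. For MMD, the sensitivity requires the inverse of the Gram matrix $M$, so they substitute the identity for $M$. Their Appendix B observes that this substitution deteriorates on finer grids, hypothesizes that it still preserves the ranking of actions, and leaves the quality of block-diagonal and banded substitutes to future work.

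Banding looks promising for the squared exponential kernel. If a lengthscale spans $\sqrt\tau$ grid steps, the entries of $M$ become negligible a few multiples of $\sqrt\tau$ away from the diagonal. This paper shows that the band must instead have width of order $\min\{N,\tau\}$, and finds the exact threshold (Table 1). For this kernel on regular grids, our contributions are the following:

- We construct a banded surrogate with asymptotically optimal bandwidth (Sec. 4) and prove a matching lower bound against all banded surrogates (Sec. 5);
- We prove lower bounds for arbitrary sparsity patterns, for sums of sparse and low-rank positive semidefinite matrices, and, in one dimension, for banded inverses (Sec. 5); and
- We show that on fine grids, every sparse surrogate makes MINIMAXAPPROX misrank some pair of actions at small margins (Sec. 6).

*Table 1.* What a surrogate needs for distortion (2) at most $2$, on a grid with $N$ points per axis in fixed dimension $n$. The entry marked † assumes $\ell<1/8$.

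| Surrogate | Long grid ($\tau\to\infty$, $N\ge\tau^2$) | Lengthscale $\ell$ fixed on $[0,1]^n$ ($N\to\infty$) |
|---|---|---|
| Banded: bandwidth | $(2\ln2+o(1))\,\tau$ | $N-\frac1{2\ell^2}\pm O\big(\ell^{-1}\sqrt{\ln(1/\ell)}\big)$ † |
| Any pattern: nonzeros per row | $\Theta(\tau^n)$ | $(1-o(1))N^n$ |
| Banded inverse, $n=1$: bandwidth | $\ge(1-o(1))\,\tau\ln\tau$ | $\ge N-8$ |

## 2. Related Work

The MMD sensitivity and the idea of replacing $M$ by the identity come from Staib & Jegelka (2019). Gotoh et al. (2020) treat other distances. Common surrogates for Gram matrices include tapers (Furrer et al., 2006), low-rank plus block-diagonal matrices (Quiñonero-Candela & Rasmussen, 2005), and sparse inverses (Vecchia, 1988). Sparse inverses are provably accurate for kernels of finite smoothness (Schäfer et al., 2021), but the screening effect behind them can fail for very smooth kernels (Stein, 2011). The ill-conditioning of squared exponential Gram matrices is classical (Schaback, 1995). It does not itself preclude banding, since banded matrices can be arbitrarily ill-conditioned.

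The closest works study band-Toeplitz preconditioners for a fixed symbol (Chan & Tang, 1994) and relate the angle between the past and future of a stationary process to polynomial factors of its spectral density (Helson & Sarason, 1967). We borrow the latter viewpoint. Our symbol degenerates with the grid, as in polynomial approximation with varying weights (Saff & Totik, 1997), but our matrices are finite and our surrogates need not be Toeplitz. Query lower bounds for linear systems (Braverman et al., 2020; Dereziński et al., 2026) concern unknown matrices, whereas ours concern one explicit matrix. We know of no earlier result that locates this threshold.

Our proofs use the classical Rogers–Szegő polynomials (Simon, 2005), which give the explicit factorization of $M$ (Pasupathy & Damodar, 1992). We also use a quantitative form of the slicing argument of Schwartz (1980).

## 3. Worst-case Sensitivity with a Surrogate Gram Matrix

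We measure distances in grid steps, so that
$$\mathcal C=\{0,\dots,N-1\}^n,\qquad M_{xy}=\exp\big(-\|x-y\|^2/(2\tau)\big),\qquad \tau\ge1 .$$
A grid on $[0,1]^n$ with lengthscale $\ell$ has $\tau=\ell^2(N-1)^2$. Let $\mathbf e_x$ be the point mass at $x$ and let $\|u\|_B:=\sqrt{u^\top Bu}$.

Given a reference distribution $p$, a margin $\epsilon$, and a vector $g$ of outcome values, the worst-case expected value $V(\epsilon,g)$ is the minimum of $q^\top g$ over distributions $q$ with $\|q-p\|_M\le\epsilon$. For a positive definite *surrogate* $B$, define
$$\mathcal S_B(g):=\min_{\mathbf 1^\top u=0,\ \|u\|_B\le1}g^\top u=-\sqrt{g^\top B^{-1}g-\frac{(g^\top B^{-1}\mathbf 1)^2}{\mathbf 1^\top B^{-1}\mathbf 1}} . \tag{1}$$
The true sensitivity is $\mathcal S_M$. If $p$ has full support, then $V(\epsilon,g)=p^\top g+\epsilon\,\mathcal S_M(g)$ for all small $\epsilon$. Tay et al. (2022) describe their approximation as the choice $B=I$.

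The *distortion* $\kappa(B)$ is the ratio of the largest to the smallest value of $(\mathcal S_B(g)/\mathcal S_M(g))^2$ over nonconstant $g$. It does not penalize a rescaling of $B$. Since $|\mathcal S_B|$ is the norm dual to $\|\cdot\|_B$ on $\mathbf 1^\perp$,
$$\kappa(B)=\max_{u,v\in\mathbf 1^\perp\setminus\{0\}}\ \frac{\|v\|_B^2}{\|v\|_M^2}\cdot\frac{\|u\|_M^2}{\|u\|_B^2} . \tag{2}$$

We say that $B$ has *bandwidth* $b$ if $B_{xy}=0$ whenever $\|x-y\|_\infty>b$. This includes block-diagonal matrices whose blocks fit in boxes of side $b+1$. Finally, let
$$F(x):=1-e^{-x/\tau},\qquad\gamma:=F(N/2),\qquad b^*:=2\tau\ln(1+\gamma),\qquad\mu:=\tau\gamma^2 . \tag{3}$$
The scale $\mu$ has order $\min\{\tau,N^2/\tau\}$. Both $b^*$ and $N-b^*=-2\tau\ln(1-\gamma^2)$ are at least $\mu$.

## 4. Banded Approximation of Worst-case Sensitivity

Let $n=1$ and write $M_{ij}=\phi_i^\top\phi_j$ with features $\phi_i\in\mathbb R^N$. A surrogate has the form $B_{ij}=\phi_i^\top H\phi_j$. It is banded exactly when the inner product $H$ makes distant features orthogonal, and it is accurate when $H$ is close to $I$.

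The obstacle is extrapolation. The first $a$ features nearly span $\phi_i$ once $a$ sufficiently exceeds
$$\alpha(i):=i-\tau\ln(1+F(i)) \tag{4}$$
(Lemma 8). Hence the first and the last $\alpha(N/2)$ features both reach the middle of the grid. Their spans then nearly share a vector, and no $H$ close to $I$ makes them orthogonal. The gap between these two groups is $N-2\alpha(N/2)=b^*$.

For a wider band, we construct $H$ as follows. Apply Gram–Schmidt to the features from left to right to get $\xi_0,\dots,\xi_{N-1}$, and from right to left to get $\zeta_{N-1},\dots,\zeta_0$. Let $G_{kl}:=\xi_k^\top\zeta_l$, and call $(k,l)$ *far* if $l-k>b$. Set
$$H:=I-\sum_{(k,l)\text{ far}}y_{kl}\,(\xi_k\zeta_l^\top+\zeta_l\xi_k^\top), \tag{5}$$
where $y$ solves the linear system
$$y_{kl}+\sum_{(k',l')\text{ far}}G_{kl'}G_{k'l}\,y_{k'l'}=G_{kl}\qquad\text{for all far }(k,l). \tag{6}$$
System (6) says that $\xi_k^\top H\zeta_l=0$ for far pairs. Since $\phi_i$ is spanned by the $\xi_k$ with $k\le i$, and $\phi_j$ by the $\zeta_l$ with $l\ge j$, the resulting $B$ has bandwidth $b$. For $n>1$, we take its $n$-fold Kronecker power. The surrogate does not depend on $g$, so one construction serves all actions and iterations.

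## 5. Theoretical Analysis

We first show that extrapolation stops working just beyond $b^*$.

**Proposition 1.** *Suppose that $n=1$ and $l-k\ge b^*$. Then $|G_{kl}|\le2\exp\big(-(l-k-b^*)^2/(8\mu)\big)$.*

Appendix A.1 gives the proof. This decay makes (6) a small perturbation of the identity, which yields the first half of our main result.

**Theorem 2.** *Suppose that $\mu\ge16$.*

*(a) If $0<\theta\le1/6$ and $b\ge b^*+\sqrt{8\mu\ln(30\mu/\theta)}$, then the surrogate of Sec. 4 exists, has bandwidth $b$, and satisfies*
$$(1-\theta)^nM\preceq B\preceq(1+\theta)^nM .$$

*(b) If $w:=b^*-b\ge44\sqrt\mu$, then every surrogate of bandwidth $b$ satisfies*
$$\kappa(B)\ge\frac15\Big(1+\frac{w}{16\mu}\Big)^{w/8}.$$

The proof is given in Appendix A.2. In fixed dimension, the transition takes place in a window of width $O(\sqrt{\mu\ln\mu})$. As $\mu\to\infty$, this is negligible compared with both the number $b^*$ of retained diagonals and the number $N-b^*$ of discarded ones. On a long grid, $b^*\sim(2\ln2)\tau$. At a fixed lengthscale, $N-b^*\to1/(2\ell^2)$, so the number of diagonals that can be discarded stays bounded as the grid is refined.

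One might hope to do better by placing the zeros elsewhere or by adding a low-rank term. For integers $1\le J\le K\le N$, let
$$\delta:=(2eK/J)^{nJ}(J/\tau)^{J/2}, \tag{7}$$
and call a row *light* if it has fewer than $(K-J+1)^n$ nonzero entries. Let $\lambda_j(M)$ be the $j$-th largest eigenvalue of $M$.

**Theorem 3.** *(a) If a surrogate $B$ has two light rows, then $\kappa(B)\ge1/(8\tau\delta^2)$.*

*(b) Suppose that $B=A+L$ with $A,L\succeq0$, every row of $A$ is light, and $\operatorname{rank}L\le r\le|\mathcal C|-2$. Then $\kappa(B)\ge\lambda_{r+2}(M)/(|\mathcal C|\delta^2)$.*

Appendix A.3 contains the proof. Choosing $J$ and $K$ gives the next result, proved in Appendix A.4.

**Corollary 4.** *Fix the dimension $n$.*

*(a) Let $\tau\to\infty$ with $N\ge\sqrt\tau$. Distortion at most $2$ is attainable with $O(\min\{N,\tau\}^n)$ nonzeros per row. It requires $\Omega(\min\{N,\tau\}^n)$ nonzeros in all rows but one.*

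*(b) Fix $\ell$ and let $N\to\infty$. Suppose that $B=A+L$ with $A,L\succeq0$, at most $\nu$ nonzeros in each row of $A$, and $\operatorname{rank}L\le r$. Then*
$$\ln\kappa(B)\ge\big(N-\nu^{1/n}-n\,r^{1/n}\big)\ln N-O(N).$$
*If $L=0$, it suffices that two rows have at most $\nu$ nonzeros. For $n=1$, the identity has $\ln\kappa(I)=N\ln N+O(N)$.*

A lengthscale-sized box holds about $\tau^{n/2}$ contexts, so on a long grid each row needs the *square* of that number. Part (b) answers the question of Tay et al. (2022) in their setting of a fixed domain. In one dimension, a surrogate with $\nu+r=o(N)$ has, to leading order, at least the log-distortion of the identity.

Because (1) involves $B^{-1}$, it is also natural to band the inverse. For this kernel, doing so is worse.

**Proposition 5.** *Suppose that $n=1$ and that $B^{-1}$ has bandwidth $b\le N-5$. Then*
$$\kappa(B)\ge\frac1{24\tau^2}\prod_{k=b+2}^{N-3}\frac1{1-e^{-k/\tau}} .$$

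The proof is in Appendix A.5. On a long grid with $b\le(1-c)\tau\ln\tau$ for a constant $c>0$, the product is $\exp(\Omega(\tau^c))$. At a fixed lengthscale, each factor is at least $\tau/N\sim\ell^2N$, so the bound diverges whenever $b\le N-9$.

## 6. Selection of Actions with a Sparse Surrogate

Large distortion need not imply poor decisions, because MINIMAXAPPROX also uses a second slope computed from the true $M$:
$$\mathcal T(g):=\frac{\min_xg_x-p^\top g}{\epsilon^*(g)} .$$
Here $\epsilon^*(g)$ is the smallest margin at which $V(\epsilon,g)=\min_xg_x$. With the clipping in Proposition 3 of Tay et al. (2022), the score at small margins is $p^\top g-\epsilon R(g)$, where
$$R(g):=\tfrac12\big(|\mathcal T(g)|+\max\{|\mathcal S_B(g)|,|\mathcal T(g)|\}\big). \tag{8}$$
For $B=M$ and a reference with full support, $\epsilon R(g)$ is within a factor of $2$ of the true *worst-case loss* $p^\top g-V(\epsilon,g)$ at small margins. The next result shows that the second slope does not rescue a sparse surrogate.

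**Proposition 6.** *Suppose that $p$ is uniform, $N-1\ge\sqrt\tau$, and every row of the surrogate $B$ is light. Let $\epsilon_0:=\min_x\|\mathbf e_x-p\|_M$. There are outcome vectors $g,g'$ with equal means such that, for all sufficiently small $\epsilon>0$, MINIMAXAPPROX with $B$ strictly prefers $g$, although the worst-case loss of $g$ is at least $\epsilon_0/(15\delta)$ times that of $g'$.*

Appendix A.6 gives the proof. At a fixed lengthscale, $\epsilon_0\ge1-\|p\|_M$ stays bounded away from zero. If a constant fraction of each row of $B$ is zero, we can take $K=N$ and $J=\Omega(N)$, and the ratio of losses is $N^{\Omega(N)}$. The ranking hypothesis therefore fails in the worst case. This does not contradict the experiments of Tay et al. (2022) on random functions.

## 7. Examples and Discussion

**A fine grid.** Take $n=1$, $N=10^4$, and $\ell=0.05$, so that $b^*\approx9804$ and $\mu\approx98$. Every entry of $M$ more than $5000$ places from the diagonal is below $10^{-21}$. Yet Theorem 2 shows that every surrogate of bandwidth $5000$ has distortion above $10^{360}$. Bandwidth $9892$ suffices for distortion $1.4$.

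**Dense surrogates.** Our lower bounds concern sparsity, and they do not exclude fast computation by other means. By the known factorization in Lemma 7, the exact sensitivity on a grid can be evaluated with convolutions along each axis, in $O(|\mathcal C|\log|\mathcal C|)$ operations of exact arithmetic.

**Scope.** We study the sensitivity (1) of the exact Gram matrix. Adding jitter $\sigma^2I$ defines a different distance, to which our lower bounds do not apply. Proposition 6 concerns relative losses at small margins and is not a regret bound. For unstructured patterns on long grids, we determine only the order of the number of nonzeros.

## 8. Conclusion

For the squared exponential kernel on regular grids, banded approximation of the MMD worst-case sensitivity has a sharp threshold at $b^*=2\tau\ln(2-e^{-N/(2\tau)})$. In fixed dimension, other sparsity patterns save at most a constant factor, and at a fixed lengthscale they save only a vanishing fraction of the matrix. The exact width of the transition, the best constant for unstructured patterns, and the threshold for irregular context sets remain open.

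## A. Proofs

When $n=1$, we identify a vector $u$ with the polynomial $\sum_ju_jz^j$. Put $Q:=e^{-1/\tau}$ and equip Laurent polynomials with the inner product $\langle z^i,z^j\rangle:=Q^{(i-j)^2/2}$, so that $\|u\|=\|u\|_M$. Multiplication by $z$ and the reflection $z\mapsto1/z$ are isometries. Let $(Q)_k:=\prod_{j=1}^k(1-Q^j)$, and define the monic Rogers–Szegő polynomials
$$\Phi_k(z):=\sum_{j=0}^k(-1)^{k-j}\frac{(Q)_k}{(Q)_j(Q)_{k-j}}\,Q^{(k-j)/2}z^j .$$

### A.1. Proof of Proposition 1

Fix $k$ and $k':=N-1-l$. For polynomials $u,v$ of degrees at most $k,k'$ and an integer $d\ge0$, let
$$C_d(u,v):=\langle u(1/z),z^dv(z)\rangle=\sum_{i,j}u_iv_jQ^{(d+i+j)^2/2}.$$
Let $\rho_d\le1$ be the maximum of $|C_d(u,v)|$ over such $u,v$ of norm one. Then $|G_{kl}|\le\rho_{l-k}$.

Expanding the square in the exponent gives
$$C_{d+1}(u,v)=Q^{d+1/2}\,C_d\big(u(Qz),v(Qz)\big).$$
By Lemma 7(c), $\rho_{d+1}\le e^{-(d+1/2-d_0)/\tau}\rho_d$, where
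$$d_0:=\tau\ln\big(1+\sqrt{F(k)}\big)+\tau\ln\big(1+\sqrt{F(k')}\big).$$
Iterating from $\lceil d_0\rceil$ and using $\tau\ge1$, we obtain for every integer $d\ge d_0$
$$\rho_d\le\exp\Big(-\frac{(d-d_0)^2-(\lceil d_0\rceil-d_0)^2}{2\tau}\Big)\le2e^{-(d-d_0)^2/(2\tau)}. \tag{9}$$

Now take $d=l-k$, so that $k+k'\le N-d$. The function $\ln(1+\sqrt{F(\cdot)})$ is increasing and concave. Hence
$$d_0\le\Gamma(d):=2\tau\ln\Big(1+\sqrt{F((N-d)/2)}\Big).$$
Since $F((N-b^*)/2)=\gamma^2$, the concave function $\Gamma$ satisfies $\Gamma(b^*)=b^*$ and $\Gamma'(b^*)=-(1-\gamma)/(2\gamma)$. For $d\ge b^*$, it follows that
$$d-d_0\ge(d-b^*)\frac{1+\gamma}{2\gamma}\ge\frac{d-b^*}{2\gamma}.$$
Substituting this into (9) proves the claim. □

### A.2. Proof of Theorem 2

**(a)** Kronecker powers preserve the semidefinite order on positive semidefinite matrices, so assume $n=1$. Let $\bar\rho(x):=2e^{-(x-b^*)^2/(8\mu)}$ and $\eta:=\sum_{x>b}(x-b)\bar\rho(x)$. The sum of a nonnegative unimodal function over the integers is at most its integral plus its maximum. Therefore
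$$\eta\le2e^{-(b-b^*)^2/(8\mu)}\sum_{j\ge1}je^{-j^2/(8\mu)}\le2e^{-(b-b^*)^2/(8\mu)}(4\mu+2\sqrt\mu)\le\frac\theta3\le\frac1{18}.$$

Write (6) as $y+\mathcal Ky=G$, and give arrays on far pairs the norm
$$\|y\|_*:=\sum_{d>b}\max_{l-k=d}|y_{kl}| .$$
Proposition 1 gives $\|G\|_*\le\eta$.

Consider a term $G_{kl'}G_{k'l}y_{k'l'}$ of $\mathcal Ky$ with $l-k=d$ and $l'-k'=d'$. The offsets $l'-k$ and $l-k'$ sum to $d+d'$. The larger of them, $x$, thus satisfies $x\ge(d+b+1)/2>b$. The corresponding entry of $G$ is at most $\bar\rho(x)$ in magnitude, and the other is at most $1$. For fixed $k,l,d'$, each $x$ arises from at most two pairs $(k',l')$. Hence
$$|(\mathcal Ky)_{kl}|\le2\|y\|_*\sum_{x\ge(d+b+1)/2}\bar\rho(x).$$
Each $x$ occurs for fewer than $2(x-b)$ values of $d>b$, so $\|\mathcal Ky\|_*\le4\eta\|y\|_*$. Consequently, (6) has a unique solution, and $\|y\|_*\le\eta/(1-4\eta)\le3\eta/2$.

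Both Gram–Schmidt bases are orthonormal, so $\sum_ky_{k,k+d}\,\xi_k\zeta_{k+d}^\top$ has operator norm $\max_k|y_{k,k+d}|$. By (5), $\|H-I\|\le2\|y\|_*\le\theta$. This gives $(1-\theta)M\preceq B\preceq(1+\theta)M$.

**(b)** Restricting $B$ and $M$ to an axis-parallel line cannot increase (2), so again assume $n=1$. Let $a:=\lfloor(N-b)/2\rfloor$. The first $a$ and the last $a$ contexts are more than $b$ apart, so the block of $B$ between them is zero.

Let $i_0:=\lfloor(N-1)/2\rfloor$ and $s:=\lceil2\sqrt\tau\rceil\le3\sqrt\tau$. Since $N/2\ge\tau\gamma=\sqrt{\tau\mu}\ge4\sqrt\tau$, the three *targets* $i_0-s$, $i_0$, $i_0+s$ belong to $\mathcal C$. The distance $i$ of a target from either end of the grid is at most $N/2+s$, and
$$F(N/2+s)\le\gamma+s/\tau\le\gamma(1+3/\sqrt\mu)\le7\gamma/4 .$$
Thus $\tau F(i)^2\le4\mu$. Since $0\le\alpha'=2F/(1+F)\le2F$ and $\alpha(N/2)=(N-b^*)/2$, we also have
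$$\alpha(i)\le\frac{N-b^*}2+\frac{21}2\sqrt\mu,\qquad a-\alpha(i)-1\ge\frac w2-11\sqrt\mu\ge\frac w4 .$$
Apply Lemma 8 from each end. Every target $j$ then has a vector $u^{(j)}$ supported on the first $a$ contexts and a vector $v^{(j)}$ supported on the last $a$, both within $M$-distance $\Delta$ of $\mathbf e_j$, where
$$\Delta^2:=\Big(1+\frac w{16\mu}\Big)^{-w/8}.$$
The assumptions on $w$ and $\mu$ give $\Delta^2\le(27/16)^{-22}$, so $\Delta<0.01$.

Choose a unit vector $c\in\mathbb R^3$ such that $u:=\sum_jc_ju^{(j)}$ and $v:=\sum_jc_jv^{(j)}$ both lie in $\mathbf 1^\perp$. This imposes only two linear constraints. Let $f:=\sum_jc_j\mathbf e_j$. Gershgorin's theorem gives $\|f\|_M^2\ge1-2e^{-2}$, so $\|f\|_M\ge0.85$. Both $u$ and $v$ are within $\sqrt3\Delta$ of $f$, so
$$\|u+v\|_M\ge1.7-2\sqrt3\Delta,\qquad\|u-v\|_M\le2\sqrt3\Delta .$$
But $u^\top Bv=0$, so $\|u+v\|_B=\|u-v\|_B$. By (2),
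$$\kappa(B)\ge\frac{(1.7-2\sqrt3\Delta)^2}{12\Delta^2}\ge\frac1{5\Delta^2}.\qquad\square$$

### A.3. Proof of Theorem 3

In part (a), put $A:=B$. Let $\beta$ be the maximum of $\|u\|_B^2/\|u\|_M^2$ on $\mathbf 1^\perp\setminus\{0\}$. Suppose that row $x$ of $A$ is light. Lemma 9 gives a vector $h$ that vanishes on the support of this row and satisfies $\mathbf 1^\top h=1$ and $\|\mathbf e_x-h\|_M\le\delta$. Then $\mathbf e_x^\top Ah=0$, so
$$A_{xx}\le(\mathbf e_x-h)^\top A(\mathbf e_x-h)\le\|\mathbf e_x-h\|_B^2\le\beta\delta^2 . \tag{10}$$

**(a)** For light rows $x\ne y$, let $u:=\mathbf e_x-\mathbf e_y$. By (10), $\|u\|_B^2\le4\beta\delta^2$. Also $\|u\|_M^2\ge2(1-e^{-1/(2\tau)})\ge1/(2\tau)$. The claim follows from (2).

**(b)** The subspace $\ker L\cap\mathbf 1^\perp$ has codimension at most $r+1$. It therefore contains a Euclidean unit vector $u$ with $\|u\|_M^2\ge\lambda_{r+2}(M)$. By (10), $\|u\|_B^2=u^\top Au\le\operatorname{tr}A\le|\mathcal C|\beta\delta^2$. The claim again follows from (2). □

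### A.4. Proof of Corollary 4

**(a)** If $N\le\tau$, take $B=M$. Otherwise $\mu=\Theta(\tau)$, and Theorem 2(a) with $\theta=1/(6n)$ gives bandwidth $O(\tau)$ and distortion at most $1.4$.

For the lower bound, let $c_n:=e^2(4e)^{2n}$, $K:=\min\{N,\lfloor\tau/c_n\rfloor\}$, and $J:=\lceil K/2\rceil$. Then $\delta^2\le e^{-2J}\le e^{-K}$, and a row with at most $(K/2)^n$ nonzeros is light. Two such rows would force $\kappa(B)\ge e^K/(8\tau)$. This tends to infinity because $N\ge\sqrt\tau$.

**(b)** Take $K:=N$ and $J:=N-\lfloor\nu^{1/n}\rfloor$. The claim is trivial unless $J\ge1$ and $r\le|\mathcal C|-2$. Rows with at most $\nu$ nonzeros are light. Since $(2eN/J)^J\le e^{2N}$ and $\tau=\Theta(N^2)$,
$$\ln\delta^{-2}\ge J\ln N-O(N).$$
Theorem 3(a) now gives the statement for $L=0$.

To bound $\lambda_{r+2}(M)$, let $j:=\lceil(r+2)^{1/n}\rceil\le r^{1/n}+3$. Consider the subgrid with $j$ points per axis and spacing $\lfloor(N-1)/(j-1)\rfloor$. Its one-dimensional Gram matrix $M'$ has parameter $\tau'\le4\ell^2j^2$. Let $Q':=e^{-1/\tau'}$. The coefficients of $\Phi_k$ are bounded in magnitude by binomial coefficients, so Lemma 7(b) and the inequality $1/(1-e^{-x})\le1+1/x$ give
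$$\frac1{\lambda_{\min}(M')}\le\operatorname{tr}M'^{-1}\le\frac{4^j}{(Q')_{j-1}}\le4^j\prod_{i=1}^j\Big(1+\frac{\tau'}i\Big)\le e^{\,j\ln j+O(j)}. \tag{11}$$
By interlacing, $\lambda_{r+2}(M)\ge\lambda_{\min}(M')^n$. Theorem 3(b) completes the lower bound.

For $n=1$, (11) with $j=N$ gives $\kappa(I)\le N/\lambda_{\min}(M)\le e^{N\ln N+O(N)}$. The reverse inequality is the case $\nu=1$, $r=0$. □

### A.5. Proof of Proposition 5

Choose $g\ne0$, supported on the last two contexts, such that $u:=B^{-1}g$ lies in $\mathbf 1^\perp$. Then $u$ is supported on the last $b+2$ contexts, so
$$u=z^{N-b-2}\big(c_1\Phi_{b+1}+c_0\Phi_b+\text{lower terms}\big).$$
Since $g^\top u>0$, we have $(c_0,c_1)\ne0$. Orthogonality gives $\|u\|_M^2\ge(c_0^2+c_1^2)(Q)_{b+1}$.

The coefficient of $z^{k-1}$ in $\Phi_k$ is $-\sigma_k$, where $\sigma_k:=Q^{1/2}(1-Q^k)/(1-Q)\in[0,\tau]$. Define
$$v:=(z-1)\big(c_1\Phi_{N-2}+c_0'\Phi_{N-3}\big),\qquad c_0':=c_0+c_1(1+\sigma_{N-2}-\sigma_{b+1}).$$
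Then $v\in\mathbf 1^\perp$, and $v$ agrees with $u$ in its last two coordinates. Hence $u^\top Bv=g^\top v=g^\top u=\|u\|_B^2$, and Cauchy–Schwarz gives $\|v\|_B\ge\|u\|_B$. Moreover,
$$\|v\|_M^2\le4(c_1^2+c_0'^2)(Q)_{N-3}\le24\tau^2(c_0^2+c_1^2)(Q)_{N-3}.$$
By (2), $\kappa(B)\ge\|u\|_M^2/\|v\|_M^2\ge(Q)_{b+1}/\big(24\tau^2(Q)_{N-3}\big)$. □

### A.6. Proof of Proposition 6

Let $W:=\max\{|\mathcal S_B|,|\mathcal T|\}$, so that $W/2\le R\le W$. Let $B_{xx}$ be the largest diagonal entry of $B$. Any two distributions are within $M$-distance $\sqrt2$, so $\epsilon_0$ and $\epsilon^*$ are at most $\sqrt2$.

First take $g:=B\mathbf e_x/B_{xx}$. Then $\|g\|_\infty\le1$ and $|\mathcal S_B(g)|\le B_{xx}^{-1/2}$. With $h$ as in Appendix A.3, we have $g^\top(\mathbf e_x-h)=1$, so $|\mathcal S_M(g)|\ge1/\delta$. Perturb $g$ so that it has a unique minimizer, which changes these bounds by arbitrarily small amounts. Then $\epsilon^*(g)\ge\epsilon_0$, so up to the perturbation,
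$$W(g)\le\max\{B_{xx}^{-1/2},\,2/\epsilon_0\}.$$

Next let $y,y'$ be opposite corners of the grid, $u:=\mathbf e_y-\mathbf e_{y'}$, and $g':=Mu/\|u\|_M$. Then $|\mathcal S_M(g')|=1$ and $g'^\top u=\|u\|_M\ge\sqrt{2-2e^{-1/2}}>0.88$. Since $\|u\|_B\le2B_{xx}^{1/2}$, we get $|\mathcal S_B(g')|\ge0.44B_{xx}^{-1/2}$. By symmetry, $p^\top g'=0$ and $g'_{y'}=-\|u\|_M/2$, so $|\mathcal T(g')|\ge0.31$.

These bounds give $R(g)\le2\,(6.5/\epsilon_0)\,R(g')$. Multiply $g$ by $\epsilon_0/14$ and subtract its mean. Then $R(g)<R(g')$, while $|\mathcal S_M(g)|\ge\epsilon_0/(15\delta)$. For small $\epsilon$, the worst-case losses equal $\epsilon|\mathcal S_M(g)|$ and $\epsilon$, respectively. □

### A.7. Lemmas

**Lemma 7.** *The following hold for every $\tau>0$.*

*(a) $\langle z^i,\Phi_k\rangle=(-1)^kQ^{(k+i^2)/2}\prod_{j=0}^{k-1}(1-Q^{j-i})$.*

*(b) The $\Phi_k$ are orthogonal and $\|\Phi_k\|^2=(Q)_k$. Hence, for $n=1$, $M^{-1}=\sum_{k<N}\Phi_k\Phi_k^\top/(Q)_k$.*

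*(c) If $\deg u\le k$, then $\|u(Qz)\|\le\big(1+\sqrt{F(k)}\big)\|u\|$.*

*Proof.* Part (a) is Gauss's binomial identity
$$\sum_{j=0}^k(-1)^j\frac{(Q)_k}{(Q)_j(Q)_{k-j}}Q^{j(j-1)/2}x^j=\prod_{j=0}^{k-1}(1-xQ^j)$$
at $x=Q^{-i}$. The expression in (a) vanishes for $0\le i<k$ and equals $(Q)_k$ for $i=k$, which gives (b).

For (c), comparing coefficients shows that $\Phi_j(z)-\Phi_j(Qz)=(1-Q^j)\,z\Phi_{j-1}(z)$ for $j\ge1$. These polynomials are mutually orthogonal and have squared norms $F(j)\|\Phi_j\|^2$. Hence $\|u(z)-u(Qz)\|\le\sqrt{F(k)}\,\|u\|$, and the triangle inequality finishes the proof. □

**Lemma 8.** *Let $i\ge1$ and $a$ be integers with $x:=a-\alpha(i)-1\ge0$, and let $\mu_i:=\tau F(i)^2$. The squared distance from $z^i$ to the polynomials of degree less than $a$ is at most $(1+x/\mu_i)^{-x/2}$. For $i=0$ and $a\ge1$, the distance is zero.*

*Proof.* The last statement is immediate. Let $\pi_k:=\langle z^i,\Phi_k\rangle^2/(Q)_k$. These numbers sum to $1$ and vanish for $k>i$. The squared distance is $P_a$, where $P_k:=\sum_{j\ge k}\pi_j$. By Lemma 7(a), for $k\le i$,
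$$\frac{\pi_{k+1}}{\pi_k}=\frac{Q\,(Q^{k-i}-1)^2}{1-Q^{k+1}} .$$
Suppose that $k\le i$ and $y:=k-\alpha(i)\ge0$. Definition (4) gives $Q^{k-i}=(1+F(i))e^{-y/\tau}$ and $Q^k=(1-F(i)^2)e^{-y/\tau}$. Therefore
$$0\le Q^{k-i}-1\le F(i)e^{-y/\tau},\qquad1-Q^{k+1}\ge1-Q^k\ge e^{-y/\tau}\big(F(i)^2+y/\tau\big).$$
It follows that $\pi_{k+1}\le\pi_k/(1+y/\mu_i)$, which also holds trivially for $k>i$. The factor decreases with $k$, so $P_{k+1}\le P_k/(1+y/\mu_i)$ as well. Multiplying over $\lceil\alpha(i)\rceil\le k<a$ yields
$$-\ln P_a\ge\int_0^x\ln(1+y/\mu_i)\,dy\ge\frac x2\ln(1+x/\mu_i),$$
where the last step uses concavity. □

**Lemma 9.** *Let $Z\subset\mathcal C$ have fewer than $(K-J+1)^n$ points, and let $x\in\mathcal C$. There is a vector $h$ that vanishes on $Z$ and satisfies $\mathbf 1^\top h=1$ and $\|\mathbf e_x-h\|_M\le\delta$, with $\delta$ as in (7).*

*Proof.* Let $\Lambda:=(2eK/J)^J\ge2$ and $E:=(J/\tau)^{J/2}$. We show by induction on $n$ that the error can be made at most $\frac E2(\Lambda+\dots+\Lambda^n)\le\Lambda^nE=\delta$. For $n=0$, the set $Z$ is empty and we take $h=\mathbf e_x$.

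For $n\ge1$, write $x=(x',x_n)$ and choose $K$ consecutive values of the last coordinate that include $x_n$. At most $K-J$ of the corresponding slices contain $(K-J+1)^{n-1}$ or more points of $Z$. Let $y_1<\dots<y_J$ be the heights of $J$ other slices. The Lagrange weights $\omega_j$ that interpolate from these heights to $x_n$ sum to $1$. Since the heights are distinct integers,
$$\sum_j|\omega_j|\le\sum_{j=1}^J\frac{K^{J-1}}{(j-1)!\,(J-j)!}=\frac{(2K)^{J-1}}{(J-1)!}\le\Lambda .$$

Every $f$ in the unit ball of the kernel's reproducing kernel Hilbert space satisfies $|\partial_n^Jf|\le\sqrt{(2J-1)!!\,\tau^{-J}}\le E$. Taking the supremum of the Lagrange remainder over such $f$ gives
$$\Big\|\mathbf e_x-\sum_j\omega_j\mathbf e_{(x',y_j)}\Big\|_M\le\frac{K^J}{J!}E\le\frac\Lambda2E .$$
Finally, replace each $\mathbf e_{(x',y_j)}$ by the vector that the induction hypothesis supplies within its slice. This adds at most $\Lambda\cdot\frac E2(\Lambda+\dots+\Lambda^{n-1})$ to the error, which completes the induction. □
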